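# Approximating Hierarchical Information-Sharing Dec-POMDPs: The Optimal Ratio for Nonnegative Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Under hierarchical information sharing, one stage of a decentralized partially observable Markov decision process can be solved exactly by backward induction over the players. This paper determines how much the hierarchy helps with the whole game. Consider $n$ players with $q$ actions each, nonnegative rewards, a fixed horizon $\ell\ge 2n$, and a line or tree hierarchy with $h\ge2$ levels. The state and observation sets are part of the input. Unless $\mathsf{NP}=\mathsf{RP}$, the best fraction of the optimal value that a randomized polynomial-time planner can guarantee is
$$\Theta\big(\ell^{\,2(h-1)}\,q^{-(n-1)\ell}\big),$$
with constants depending only on $n$ and $q$. Letting all players but one act at random already guarantees $q^{-(n-1)\ell}$. Each level beyond the first is therefore worth a factor of order $\ell^2$, and no more. The hardness proof hides one random linear equation per level and reuses it throughout the game. The matching algorithm rounds a semidefinite program while passing control up the hierarchy at random times.

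---

The decentralized partially observable Markov decision process (Dec-POMDP) models a team whose members pursue one reward from different observations. Finite-horizon planning is NEXP-complete (Bernstein et al., 2002) and remains hard to approximate (Rabinovich et al., 2003). Even a single team decision is NP-hard (Tsitsiklis & Athans, 1985). It is thus natural to look for information structures that make planning easier.

One candidate is hierarchical information sharing (HIS), in which every player knows what its subordinates know. Such hierarchies go back at least to Peterson & Reif (1979). Building on the two-player work of Xie et al. (2020), Peralez et al. (2024) proved that under a line hierarchy each single-stage subgame can be solved as a perfect-information game. Liu & Zhang (2023) also use nested information to make the optimization at one stage tractable. Peralez et al. obtain a point-based planner whose running time is polynomial in the number of histories and in the number of sampled points. Its error bound requires the points to be dense. This leaves open what can be guaranteed with polynomially many points, or by any other method with the same budget. They also propose tree hierarchies as a next step.

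The closest quantitative results concern constraint satisfaction. For Boolean constraints of arity $k$, the optimal ratio is $\Theta(k/2^k)$ (Charikar et al., 2009; Chan, 2016). For fixed arity and alphabet size $R$, the ratio $\Omega(\log R/R^{k-1})$ is achievable (Kindler et al., 2016; Manurangsi et al., 2016). Matching hardness follows from unique games (Khot et al., 2007; Khot & Saket, 2015), and a proof of that conjecture has been announced (OpenAI, 2026). Minzer & Zheng (2025) obtain the exponent $k-1$, up to an arbitrarily small loss, with near-perfect completeness. These hardness results describe teams that share nothing, because they keep each player ignorant of the others' questions. Under HIS, a superior reads every question that its subordinates receive.

The main contribution of this paper is the optimal approximation ratio for every line and tree hierarchy, for nonnegative rewards and up to factors independent of the horizon. To our knowledge, neither the hardness bound nor the algorithmic bound was known, even for two players. Exact single-stage backups notwithstanding, the hierarchy leaves the exponential rate $q^{-(n-1)\ell}$ unchanged. It does help, however. Without sharing, the ratio is $O(\ell\,q^{-(n-1)\ell})$ unless $\mathsf{NP}=\mathsf{RP}$, so a line hierarchy improves it by a factor between $\Omega(\ell^{2n-3})$ and $O(\ell^{2n-2})$. The proofs rely on theorems of Håstad, Raz and Krivine, stated where they are used. They do not use unique games.

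## 1. Background

This section fixes the model, rewrites its value as a weighted sum over plays, and states the main result.

**Notations.** We write $z_{1:t}$ for $(z_1,\dots,z_t)$ and $\mathbf 1_E$ for the indicator of $E$. Logarithms are natural. The notation $\mathbb Z_q$ stands for the integers modulo $q$, and $\mathbb F_P$ for the field of prime order $P$.

### 1.1 Multi-Player Formulation

A Dec-POMDP $M=\langle n,X,U,Z,p,r,s_0,\gamma,\ell\rangle$ has hidden states $X$, joint actions $U=\prod_iU^i$ and joint observations $Z=\prod_iZ^i$. Its other components are a transition law $p(y,z\mid x,u)$, a reward $r(x,u)$, an initial distribution $s_0$ and a discount factor $\gamma\in(0,1]$. All are given as rational tables of total size $|M|$. Throughout, $U^i=\mathbb Z_q$ with $q\ge2$, and $r\ge0$.

We number the stages $1,\dots,\ell$. Nothing is observed before the first action, so $z_1$ is a dummy symbol. A deterministic policy of player $i$ maps each sequence $z^i_{1:t}$ to an action. The optimal value $V^*$ is attained by such policies.

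**Definition 1.1.** A *hierarchy* is a rooted tree on the players. The game satisfies HIS for this tree if the observation $z^i_t$ of each player determines the current observation and the previous action of each of its children. The number of *levels* $h$ is the number of players on a longest path from the root to a leaf.

The model of Peralez et al. (2024) is the case of a path, where $h=n$.

### 1.2 Static Reformulation

A *play* $(z,u)$ consists of sequences $z=z_{1:\ell}$ and $u=u_{1:\ell}$, where each parent's observations encode those of its children. Its weight is
$$w(z,u)=\sum_{x_{1:\ell}}s_0(x_1)\prod_{t<\ell}p(x_{t+1},z_{t+1}\mid x_t,u_t)\sum_{t=1}^{\ell}\gamma^{t-1}r(x_t,u_t)\ \ge 0 .$$
A joint policy *follows* the play if every player $i$ maps $z^i_{1:t}$ to $u^i_t$ for all $t$. The value of a deterministic joint policy is the total weight of the plays it follows. Weights and values can be computed in time polynomial in $|M|$ and $(|U||Z|)^\ell$.

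### 1.3 Limitations of Point-Based Planning

There is a guarantee that uses no sharing. Draw uniformly random action sequences for all players but one, and let the last player best-respond by backward induction. If that player simply kept its optimal policy, each play followed by the optimal joint policy would still be followed with probability $q^{-(n-1)\ell}$. The expected value is therefore at least $q^{-(n-1)\ell}V^*$.

For fixed $n,q,\ell$, the planner of Peralez et al. runs in polynomial time whenever its points are chosen in polynomial time. This raises the following question.

> *By how much can a polynomial-time planner beat the ratio $q^{-(n-1)\ell}$ when the players form a hierarchy?*

**Theorem 1.2.** *Fix $n,q\ge2$, a hierarchy with $h\ge2$ levels, and $\ell\ge2n$. Put $\rho=\ell^{2(h-1)}q^{-(n-1)\ell}$. There are constants $c_{n,q},C_{n,q}>0$, depending only on $n$ and $q$, such that the following hold for HIS games with nonnegative rewards.*

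1. *No polynomial-time algorithm always returns a joint policy of value at least $C_{n,q}\rho V^*$, unless $\mathsf P=\mathsf{NP}$. No randomized one does so in expectation, unless $\mathsf{NP}=\mathsf{RP}$.*
2. *A randomized algorithm returns a joint policy of expected value at least $c_{n,q}\rho V^*$, in time polynomial in $|M|$ and $(|U||Z|)^\ell$.*

Sections 2 and 3 prove the two parts in turn.

## 2. Hardness Under Hierarchical Information Sharing

This section builds a game in which each player is asked to evaluate a sequence of affine forms. A subordinate's form differs from its superior's by a random multiple of a hidden form, the *seed*, among other terms. Honest play succeeds when the seeds vanish at the intended assignment. That event has probability of order $\ell^{-2}$ per level, and this price is paid only once for the whole game.

Querying linear forms modulo the equations comes from Hadamard-code PCPs (Khot, 2001; Khot & Safra, 2013). Giving up completeness to gain soundness is used by Khot et al. (2007), and isolating a coordinate that is still hard recalls the direct sums of Chan (2016). What is specific here is the reuse of one seed across all rounds, although the superior may learn it.

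### 2.1 From Linear Equations to Dec-POMDPs

We start from the following theorem.

**Theorem 2.1 (Håstad, 2001).** *Fix a prime $P$ and $\varepsilon>0$. Consider lists of equations $c_0+c_1y_1+c_2y_2+c_3y_3=0$ over $\mathbb F_P$ with $c_1,c_2,c_3\neq0$. It is NP-hard to distinguish YES instances, where some assignment satisfies a $1-\varepsilon$ fraction of the equations, from NO instances, where none satisfies more than a $1/P+\varepsilon$ fraction.*

Choose a prime $P$ with
$$2q^{2(n-1)}\ell^2\le P\le4q^{2(n-1)}\ell^2 .$$
Put $T=\ell-h$ and $\omega=\lfloor P/q\rfloor$. Let $K$ be a large constant fixed below, and set $\varepsilon=1/(4K)$. Replace each equation by the three cyclic rotations of its three variable terms. This does not change the fraction satisfied by any assignment.

**Forms and views.** The environment draws a tuple $W$ of $K$ independent uniform equations. The $b$-th equation occupies *block* $b$, which has three *slots* $(b,1),(b,2),(b,3)$. A *form* $\psi\in\mathbb F_P^{1+3K}$ is an affine function of a slot assignment $\sigma\in\mathbb F_P^{3K}$:
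$$\psi(\sigma)=\psi_0+\sum_{b,k}\psi_{b,k}\,\sigma_{b,k}.$$
Each equation of $W$ is itself a form, and $\sigma$ *satisfies* $W$ if all $K$ of these forms vanish at $\sigma$. The *view* of $\psi$ consists of its coefficients and the names of the variables in the slots where $\psi_{b,k}\neq0$.

**Questions.** Let $d(i)$ be the depth of player $i$, with the root at depth $0$, and let $i^+$ be its parent. The environment draws independent uniform forms $\varphi^1,\dots,\varphi^{h-1}$, the seeds. In each *round* $t=1,\dots,T$, the root's form is uniform, and every other player has the form
$$\psi^i_t=\psi^{i^+}_t+g^i_t+\omega j^i_t. \tag{1}$$
Here $g^i_t$ is a linear combination of the $K$ equations and the seed $\varphi^{d(i)}$, with uniform coefficients. The integer $j^i_t$ is uniform in $\{0,\dots,q-1\}$, and $\omega j^i_t$ is added to the constant term. All these coins are independent.

**Timing and reward.** Player $i$ observes the view of $\psi^i_t$ at stage $t+1+d(i)$. Its action at that stage is its *answer*, denoted $\mathsf u^i_t$. At every stage it also observes what HIS prescribes, and nothing else. Round $t$ is *won* if
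$$\mathsf u^i_t-\mathsf u^{i^+}_t=j^i_t\pmod q\qquad\text{for every non-root } i .$$
The team receives reward $1$ at stage $\ell$ if all rounds are won. All other rewards are zero, and $\gamma=1$.

The hidden state stores $W$, the coins, the stage and the past actions. Since $n,q,\ell,P,K$ are constants, this is an HIS game of polynomial size.

### 2.2 The Value of the Game

**Lemma 2.2.** *For a YES instance, $V^*\ge\frac12P^{-(h-1)}$.*

*Proof.* Fix an assignment satisfying a $1-\varepsilon$ fraction of the equations, and let $\sigma$ be the slot assignment it induces. A player can compute $\psi(\sigma)$ from the view of $\psi$. It answers $B(\psi(\sigma))$, where $B(x)=\lfloor qx/P\rfloor\bmod q$. This function on the reals has period $P$.

With probability at least $\frac34P^{-(h-1)}$, the assignment $\sigma$ satisfies $W$ and all seeds vanish at $\sigma$. Condition on such $W$ and seeds. By (1), if a parent's form has value $x$, then its child's form has value $x+\omega j$. Moreover, $x$ is uniform and independent of $j$.

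Write $\omega j=jP/q-\delta$ with $0\le\delta<q$. Then $B(x+\omega j)=B(x-\delta)+j$. The check can thus fail only if $(x-\delta,x]$ contains a multiple of $P/q$, which happens for at most $q^2$ residues $x$. Some check fails with probability at most $n\ell q^2/P\le\frac14$. Finally, $(3/4)^2>1/2$. ∎

Now fix a deterministic joint policy. Let $\mathcal H_t$ consist of $W$, the seeds, and all coins of rounds before $t$. When player $i$ answers round $t$, its descendants have received only questions of earlier rounds. Given $\mathcal H_t$, its answer is therefore a function $\mathsf u^i_t(\psi)$ of its own current form alone.

For a non-root player $i$ and a character $\chi$ of $\mathbb Z_q$, define
$$A_{i,t,\chi}(\psi)=\mathbb E_{g,j}\ \chi\big(\mathsf u^i_t(\psi+g+\omega j)-j\big),$$
with $g,j$ distributed as in (1). This function is determined by $\mathcal H_t$. Norms below refer to a uniform $\psi$.

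**Lemma 2.3 (Proof in Appendix A).** *There is $\theta<1$, depending only on $n,\ell,P$, such that for every NO instance, policy, non-root player $i$, round $t$ and nontrivial $\chi$,*
$$\Pr\big[\ \|A_{i,t,\chi}\|_2^2>2/P\ \big]\le P^3\theta^K .$$

In words, a superior can barely predict the shifted answer of its subordinate, even when it knows the entire past.

**Lemma 2.4.** *If $K$ is large enough in terms of $n,q,\ell$, then $V^*\le3q^{-(n-1)T}$ for every NO instance.*

*Proof.* Call round $t$ *good* if $\|A_{i,t,\chi}\|_2^2\le2/P$ for all non-root $i$ and nontrivial $\chi$. This event is determined by $\mathcal H_t$, as are the outcomes of earlier rounds. The indicator of winning round $t$ is
$$q^{-(n-1)}\sum_{(\chi_i)}\ \prod_{i\ne\text{root}}\chi_i\big(\mathsf u^i_t-\mathsf u^{i^+}_t-j^i_t\big),$$
where the sum runs over all tuples of characters.

Take a nontrivial tuple, and let $i$ be a deepest player with $\chi_i$ nontrivial. The coins $(g^i_t,j^i_t)$ affect only the forms in the subtree of $i$, and all proper descendants of $i$ have trivial characters. These coins therefore enter the product only through $\chi_i(\mathsf u^i_t-j^i_t)$. Averaging over them gives $A_{i,t,\chi_i}(\psi^{i^+}_t)$ times a factor of modulus one.

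Given $\mathcal H_t$, the form $\psi^{i^+}_t$ is uniform. In a good round, the conditional expectation of the product thus has modulus at most $\sqrt{2/P}$. Hence a good round is won with conditional probability at most
$$q^{-(n-1)}+\sqrt{2/P}\le q^{-(n-1)}(1+1/\ell).$$
The probability that all rounds are good and won is at most $e\,q^{-(n-1)T}$. By Lemma 2.3, some round fails to be good with probability at most $n\ell qP^3\theta^K$. Choose $K$ so that this is at most $(3-e)q^{-(n-1)T}$. ∎

*Proof of Theorem 1.2, part 1.* The bound of Lemma 2.4 divided by that of Lemma 2.2 is
$$\rho_0=6P^{h-1}q^{-(n-1)(\ell-h)}\le6\big(4q^{4(n-1)}\big)^{h-1}\rho .$$
Take $C_{n,q}=12(4q^{4(n-1)})^{n-1}$, so that $C_{n,q}\rho\ge2\rho_0$. Policies can be evaluated exactly in polynomial time, so a guarantee of $2\rho_0V^*$ distinguishes YES from NO instances.

If the guarantee holds only in expectation, the returned value exceeds $\rho_0V^*$ with probability at least $\rho_0$, which is a constant. This gives a test with one-sided error. ∎

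### 2.3 Games Without Sharing

A small change to the construction gives a point of comparison. The order of the next bound agrees with the constraint-satisfaction bounds cited in the introduction. We include the short proof because it avoids unique games.

**Theorem 2.5.** *Fix $n,q\ge2$ and $\ell\ge2n$. For Dec-POMDPs with nonnegative rewards and no sharing, part 1 of Theorem 1.2 holds with $\rho=\ell\,q^{-(n-1)\ell}$ and a suitable $C_{n,q}$.*

*Proof.* Make the $n$ players the leaves of a star whose root is not a player. Take $T=\ell-2$ and a prime $P$ between $4nq^n\ell$ and $8nq^n\ell$. A round is won if $\mathsf u^i_t-j^i_t$ is the same for all players. The proofs of Lemmas 2.2 and 2.3 apply unchanged, and the former gives $V^*\ge1/(2P)$ for YES instances.

The indicator of winning a round is
$$q^{-(n-1)}\sum_{\chi_1\cdots\chi_n=1}\ \prod_i\chi_i(\mathsf u^i_t-j^i_t).$$
Given $\mathcal H_t$, a term has expectation $\mathbb E_\psi\prod_iA_{i,t,\chi_i}(\psi)$. Every nontrivial tuple has at least two nontrivial entries, and $|A_{i,t,\chi}|\le1$. In a good round, Cauchy–Schwarz therefore bounds each nontrivial term by $2/P\le q^{-(n-1)}/\ell$.

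As in Lemma 2.4, $V^*\le3q^{-(n-1)T}$ for NO instances. The resulting gap is $6Pq^{-(n-1)(\ell-2)}=O_{n,q}(\ell q^{-(n-1)\ell})$. ∎

## 3. Approximately Solving $M$ Under HIS

This section shows that the factor $\ell^2$ per level can be collected in every game. We solve a relaxation that combines local distributions with vectors, in the style of Lasserre (2001). Biasing random choices with such vectors is a familiar idea (Charikar et al., 2009; Kindler et al., 2016). The new element is a schedule that hands control from each subordinate to its superior.

### 3.1 A Semidefinite Relaxation

Call $(i,t)$ a *cell*, and $(i,t,z^i_{1:t})$ a *decision variable*. Each observation sequence $z$ selects one variable per cell. A *partial assignment along $z$* gives actions to some of these variables. We regard it as an event in $U^\ell$.

The relaxation has a distribution $\mu_z$ on $U^\ell$ for every $z$, and a vector $v_S$ for every partial assignment $S$. The same $S$ may lie along several sequences, and it has only one vector. We solve
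$$\max\ \sum_{z,u}w(z,u)\mu_z(u)\quad\text{subject to}\quad\langle v_S,v_{S'}\rangle=\mu_z(S\cap S')\ \text{ for all } z \text{ and all } S,S'\text{ along }z. \tag{2}$$
There are at most $(q+1)^{n\ell}|Z|^\ell$ vectors. Every deterministic joint policy gives a feasible solution with $v_S\in\{0,1\}$, so the optimum is at least $V^*$.

Write $\mu(S)=\|v_S\|^2$. For a fixed $z$, the map $\mathbf 1_S\mapsto v_S$ preserves inner products. All computations along $z$ can therefore be carried out in $L^2(\mu_z)$.

We use exact arithmetic in the exposition. Finite precision costs only a constant factor, for the following reasons. Inclusion–exclusion eliminates the assignments that use action $0$, after which the uniformly random policy is strictly feasible. An exactly feasible solution of at least half the optimal value can then be found in polynomial time. Exponentially small sampling errors are harmless because $V^*\ge q^{-n\ell}\sum w$.

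### 3.2 From Vectors to Policies

Label the players on a longest path $1,\dots,h$, from the leaf to the root. All other players act uniformly at random. For $i\le h$, let
$$R(i,t)=\{(i',t'):i'\le i,\ t'\le t\}.$$
By HIS, the history $z^i_{1:t}$ identifies the decision variable of every cell in $R(i,t)$.

A *site* of cell $(i,t)$ is such a history together with an assignment $S^-$ to the variables of $R(i,t)\setminus\{(i,t)\}$. The algorithm draws, offline, one action for every site. These tables define a deterministic joint policy: player $i$ computes the actions in $R(i,t)$ recursively and looks up the resulting site. This uses the observation of Peralez et al. that a superior can reconstruct the current actions of its subordinates. The policy follows a play exactly when, in every cell, the site selected by the play holds the action of the play.

At a site, let $S^a$ extend $S^-$ by action $a$. Let $m$ be the value of $\mu$ on the restriction of $S^-$ to $R(i,t-1)$. Define
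$$\nu(a)=\frac{\mu(S^a)}{\mu(S^-)},\qquad \pi(a)=\frac12\Big(\nu(a)+\frac1q\Big),$$
$$e(a)=\frac1{\sqrt m}\Big(\frac{v_{S^a}}{\pi(a)}-\sum_bv_{S^b}\Big),\qquad f(a)=\frac1{\sqrt m}\Big(v_{S^a}-\sum_b\pi(b)v_{S^b}\Big).$$
If $\mu(S^-)=0$, take $\nu$ uniform and $e=f=0$.

We have $1/(2q)\le\pi(a)\le3/4$, and both families of vectors have mean zero under $\pi$. As functions in $L^2(\mu_z)$, they satisfy
$$|e(a)|\le2q\,\mathbf 1_{S^-}/\sqrt m,\qquad|f(a)|\le\mathbf 1_{S^-}/\sqrt m. \tag{3}$$
In particular, $\|e(a)\|\le2q$ and $\|f(a)\|\le1$. Put
$$\eta=\frac1{1000q^2},\qquad c=\frac{(\sqrt q-1)\eta}{8}.$$

**Lemma 3.1.** *The tables of two cells can be drawn jointly in polynomial time so that any site of the first and any site of the second hold actions $a,a'$ with probability*
$$\pi(a)\pi'(a')\big(1+\eta\langle e(a),f'(a')\rangle\big).$$
*Primes refer to the second site.*

*Proof.* We use Krivine's theorem (Krivine, 1979; see Alon & Naor, 2006, for the algorithm). Given two finite families of vectors of norm at most one, it produces mean-zero random signs $\xi_x,\zeta_y$ with $\mathbb E\,\xi_x\zeta_y=\frac12\langle x,y\rangle$. Krivine's constant is $2\log(1+\sqrt2)/\pi>1/2$, and rescaling gives $1/2$.

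Apply it to the vectors $8\eta e(a)$ of the first cell and $f'(a')$ of the second. At a site of the first cell, write $\xi(a)$ for the resulting signs, and set $\tilde\xi(a)=\xi(a)-\sum_b\pi(b)\xi(b)$. Draw the action from the distribution $\pi(a)(1+\tilde\xi(a)/2)$. Treat the second cell in the same way, with independent draws given the signs.

Because the vectors have mean zero under $\pi$ and $\pi'$, we get $\mathbb E\,\tilde\xi(a)\tilde\zeta(a')=4\eta\langle e(a),f'(a')\rangle$. The formula follows. ∎

**The schedule.** Let $L=\lfloor\ell/(2h-2)\rfloor\ge1$. Independently for $i=1,\dots,h-1$, draw $A_i,B_i$ uniformly from $\{1,\dots,L\}$, and set
$$a_i=(2i-1)L-A_i,\qquad b_i=(2i-1)L+B_i.$$
Also set $b_0=0$ and $a_h=\ell$. The tables are drawn as follows.

1. **Leading.** For $b_{i-1}<t\le a_i$, the sites of cell $(i,t)$ draw from $\nu$.
2. **Handover.** For each $i<h$, draw a lag $k\ge1$ with probability $(\sqrt q-1)q^{-k/2}$. Whenever $a_i<t-k<t\le b_i$, couple cell $(i+1,t-k)$, as first cell, with cell $(i,t)$ by Lemma 3.1. The remaining cells of these two players at stages in $(a_i,b_i]$ draw from $\pi$.
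3. **Other cells.** All other cells draw uniformly.

Apart from the couplings, all draws are independent.

### 3.3 The Approximation Ratio

Fix a play $(z,u)$ with $\mu_z(u)>0$. Let $m(i,t)$ be the $\mu_z$-probability of agreeing with $u$ on $R(i,t)$, so that $m(i,0)=1$. Define
$$d_i(t)=\sqrt{m(i+1,t)/m(i,t)}\in(0,1].$$

**Lemma 3.2 (Proof in Appendix B).** *Given $a=a_i$ and $b=b_i$, the tables of players $i$ and $i+1$ agree with the play at all stages in $(a,b]$ with probability at least*
$$\frac12\,q^{-(b-a)}\sqrt{\frac{m(i,b)\,m(i+1,b)}{m(i,a)\,m(i+1,a)}}\ \exp\Big(c\sum_{t=a}^bd_i(t)\Big).$$

The next proof shows where $\ell^2$ comes from. Each end of a handover gains a factor $1/d_i$, while the couplings gain a factor $\exp(c\sum_t d_i(t))$. The product is smallest when $d_i$ is of order $1/\ell$.

*Proof of Theorem 1.2, part 2.* Condition on the schedule. A leading cell $(i,t)$ agrees with the play with probability at least $m(i,t)/m(i,t-1)$. The leading interval of player $i$ therefore contributes at least $m(i,a_i)/m(i,b_{i-1})$.

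Each leading stage has $n-1$ uniform cells. Each handover stage has $n-2$ uniform cells, and Lemma 3.2 supplies one more factor $1/q$. Multiplying all contributions, the policy follows the play with probability at least
$$q^{-(n-1)\ell}\,m(h,\ell)\prod_{i=1}^{h-1}\frac{\exp\big(c\sum_{t=a_i}^{b_i}d_i(t)\big)}{2\,d_i(a_i)\,d_i(b_i)}. \tag{4}$$

Let $x_1,\dots,x_L>0$, and let $A$ be uniform in $\{1,\dots,L\}$. Jensen's inequality and the bound $yx-\log x\ge1+\log y$ give
$$
\begin{aligned}
\log\mathbb E\Big[\frac{\exp(c\sum_{k\le A}x_k)}{x_A}\Big]
&\ge\frac1L\sum_{k=1}^L\big(c(L-k+1)x_k-\log x_k\big)\\
&\ge1+\log c+\frac{\log L!}{L}\ \ge\ \log(cL).
\end{aligned}
$$
In the $i$-th factor of (4), drop the term $t=(2i-1)L$ and apply this inequality on each side of it. The factor then has expectation at least $(cL)^2/2$.

These factors are independent, and $m(h,\ell)\ge\mu_z(u)$. Every play is thus followed with probability at least
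$$\big((cL)^2/2\big)^{h-1}q^{-(n-1)\ell}\,\mu_z(u).$$
Multiply by $w(z,u)\ge0$ and sum over plays. The claim follows from (2) and $L\ge\ell/(4n)$. ∎

## 4. Discussion

For nonnegative rewards and fixed $n$ and $q$, Theorem 1.2 determines the approximability of line and tree hierarchies up to constants. For the line hierarchy of Peralez et al. (2024), the threshold is $\Theta((\ell^2/q^\ell)^{n-1})$. For two players with one-sided sharing, it is $\Theta(\ell^2/q^\ell)$. For a tree, only the number of players and the length of the longest chain of command affect its order.

The hardness bound applies to every polynomial-time way of choosing points, compressing histories or performing backups. It does not conflict with the error bound of Peralez et al., which assumes dense point sets. Nor does it conflict with good performance on benchmarks, since our hard instances have large state and observation sets. The constants in our algorithm are small, and we make no claim that it is practical.

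Three questions remain open. The first is the dependence of the constants on $n$ and $q$. The second concerns hierarchies in which a player reports to two incomparable superiors: the algorithm still applies to a longest chain, but the reduction does not. The third is the exact order without sharing, where Section 1.3 and Theorem 2.5 leave a gap of order $\ell$.

## A. Proof of Lemma 2.3

We show that the answer function has no large Fourier coefficient at a satisfying assignment. An independent seed then removes almost all of the relevant Fourier mass.

### A.1 An Auxiliary Two-Prover Game

A referee picks a uniform equation and a uniform position $k\in\{1,2,3\}$. The first prover receives the equation and returns three values satisfying it. The second receives $k$ and the name of the variable in position $k$, and returns one value. They win if they agree in position $k$.

For a NO instance, this game has value at most $17/18$. To see this, note that a deterministic second prover consists of three assignments, one per position. If these satisfy all three rotations of an equation, then their average satisfies that equation; the average exists because $P>3$. The average violates at least half of the equations, since $1/P+\varepsilon\le1/2$. At least one sixth of the rotated equations are therefore violated. On each of those, the provers disagree in some position.

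The parallel repetition theorem (Raz, 1998) states that if a two-prover game has value at most $v<1$, then its $m$-fold repetition has value at most $\theta_0^m$ for all $m$. Here $\theta_0<1$ depends only on $v$ and on the sizes of the answer sets. In our case it depends only on $P$.

### A.2 What the Player Has Seen

Fix $i,t,\chi$, and write $\varphi=\varphi^{d(i)}$. Let $\mathcal C$ consist of:

- the forms $\psi^i_{t'}$ for $t'<t$;
- the seeds of depth greater than $d(i)$;
- the integers $j^{i'}_{t'}$ and the coefficients defining $g^{i'}_{t'}$, for proper descendants $i'$ of $i$ and $t'<t$.

Each $\psi^i_{t'}$ is the root's uniform form plus a term independent of it. Hence the entries of $\mathcal C$ are independent and uniform, and $\mathcal C$ is independent of $(W,\varphi)$.

The pair $(W,\mathcal C)$ determines all views from earlier rounds in the subtree of $i$. It therefore determines
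$$F(\psi)=\chi(\mathsf u^i_t(\psi)).$$
In particular, $\varphi$ is independent of $(W,F)$.

Call block $b$ *silent* if all entries of $\mathcal C$ attached to it vanish. These entries are its three coefficients in each listed form and seed, and the coefficient of equation $b$ in each listed $g^{i'}_{t'}$. There are at most $3\ell+3n+n\ell\le4n\ell$ of them. Blocks are thus silent independently, each with probability at least $P^{-4n\ell}$.

The earlier views do not depend on the equations in silent blocks. Those equations affect $F(\psi)$ only through the variable names in the view of $\psi$.

### A.3 No Large Coefficient

Put $\mathrm e_P(x)=\exp(2\pi\sqrt{-1}\,x/P)$ and $\widehat F(\xi)=\mathbb E_\psi F(\psi)\,\mathrm e_P(-\langle\xi,\psi\rangle)$. Note that $\langle\tau(1,\sigma),\psi\rangle=\tau\psi(\sigma)$. Define
$$Y=\max\big\{|\widehat F(\tau(1,\sigma))|^2:\ \tau\ne0,\ \sigma\text{ satisfies }W\big\}.$$
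We claim that
$$\mathbb E\,Y\le P\theta^K,\qquad\text{where }\theta=1-(1-\theta_0)P^{-4n\ell-2}. \tag{5}$$

Fix $\tau\neq0$. Let $\sigma=\sigma(W,\mathcal C)$ maximize $|\widehat F(\tau(1,\sigma))|$ among assignments satisfying $W$.

Generate a uniform form $\psi$ as follows. Mark each block independently with probability $P^{-2}$. In a marked block $b$, choose a uniform position $k_b$, give it a uniform coefficient, and set the other two coefficients to zero. This contributes mass at most $P^{-3}$ to each point of $\mathbb F_P^3$. The law in unmarked blocks can therefore be chosen to make every block uniform. Draw the constant term uniformly.

Let $J$ be the set of blocks that are both marked and silent. Let $\mathcal D$ consist of $\mathcal C$, $J$, the coefficients of $\psi$ outside $J$ including its constant term, and the equations outside $J$. Given $\mathcal D$, the equations and positions in $J$ are independent and uniform.

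Given also these equations and positions, $F(\psi)$ is a function $F'(y)$ of the remaining uniform coefficients $y\in\mathbb F_P^J$. By Section A.2, $F'$ is determined by $\mathcal D$, the positions $k_b$, and the variable names in the slots $(b,k_b)$ for $b\in J$.

Write $\sigma'=(\sigma_{b,k_b})_{b\in J}$. The average of $F(\psi)\mathrm e_P(-\tau\psi(\sigma))$ over $y$ equals $\widehat{F'}(\tau\sigma')$ times a factor of modulus one. Jensen's inequality gives
$$\mathbb E\,|\widehat F(\tau(1,\sigma))|^2\le\mathbb E\,|\widehat{F'}(\tau\sigma')|^2 .$$

Given $\mathcal D$, the right side is the winning probability of a strategy in the $|J|$-fold auxiliary game. The first prover knows all of $W$ and returns the restriction of $\sigma$ to $J$. The second knows $F'$ and returns $s\in\mathbb F_P^J$ with probability $|\widehat{F'}(\tau s)|^2$. These probabilities sum to one by Parseval's identity.

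The right side is therefore at most $\mathbb E\,\theta_0^{|J|}\le\theta^K$. Summing over $\tau$ proves (5).

### A.4 The Effect of the Seed

By definition, $A_{i,t,\chi}(\psi)=\mathbb E_{g,j}F(\psi+g+\omega j)\chi(-j)$. Averaging over $g$ keeps only the frequencies $\xi$ orthogonal to the equations and to $\varphi$. Averaging over $j$ multiplies each Fourier coefficient by
$$\mathbb E_j\,\mathrm e_P(\xi_0\omega j)\chi(-j).$$
This multiplier has modulus at most one, and it vanishes when $\xi_0=0$. Every surviving frequency thus has the form $\tau(1,\sigma)$, where $\tau\neq0$, $\sigma$ satisfies $W$, and $\varphi(\sigma)=0$. Hence
$$\|A_{i,t,\chi}\|_2^2\le\sum_{\sigma\text{ satisfies }W}m_\sigma\,\mathbf 1_{\varphi(\sigma)=0},\qquad m_\sigma=\sum_{\tau\ne0}|\widehat F(\tau(1,\sigma))|^2 .$$

Condition on $(W,\mathcal C)$. Then $\sum_\sigma m_\sigma\le1$ and $m_\sigma\le PY$. Since $\varphi$ is still a uniform affine form, the indicators are pairwise independent with mean $1/P$. The sum therefore has mean at most $1/P$ and variance at most $\sum_\sigma m_\sigma^2/P\le Y$.

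By Chebyshev's inequality, it exceeds $2/P$ with conditional probability at most $P^2Y$. Taking expectations and using (5) completes the proof. ∎

## B. Proof of Lemma 3.2

We compare each probability with a geometric mean and record the surplus. The correlations telescope, and the surplus pays for all error terms.

### B.1 The Surplus

Shift time so that the handover occupies stages $1,\dots,N$, with $N=b-a$, and work in $L^2(\mu_z)$. For $0\le t\le N$, let $E_t$ and $F_t$ be the events of agreeing with the play on $R(i+1,a+t)$ and $R(i,a+t)$, respectively. Write
$$\alpha_t=\mu_z(E_t),\qquad\beta_t=\mu_z(F_t),\qquad d_t=\sqrt{\alpha_t/\beta_t}.$$
The site of player $i+1$ at stage $t$ corresponds to the event $E_t^-=E_{t-1}\cap F_t$.

Let $\pi_t,e_t$ be the probability and the vector of the play's action for player $i+1$. Let $\pi'_t,f_t$ be those for player $i$. Put
$$\lambda_t=\frac{\mu_z(E_t^-)}{\alpha_{t-1}}\le1,\qquad y_t=\frac{q\alpha_t}{\mu_z(E_t^-)},\qquad x_t=\lambda_ty_t=\frac{q\alpha_t}{\alpha_{t-1}} .$$
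Then $\pi_t=(1+y_t)/(2q)$. Define the surplus $G_t$ by
$$\pi_t=\exp(G_t)\sqrt{\frac{\alpha_t}{q\alpha_{t-1}}},\qquad\text{so that}\qquad\exp(-2G_t)=\frac{4\lambda_ty_t}{(1+y_t)^2}.$$
The last quantity is at most $\lambda_t$. Since $y_t\ge x_t$, it is also at most $4x_t/(1+x_t)^2$. Using $2G\ge1-\exp(-2G)$, we obtain
$$G_t\ge0,\qquad1-\lambda_t\le2G_t,\qquad\max(1-x_t,0)^2\le8G_t. \tag{6}$$

The arithmetic–geometric mean inequality gives $\pi'_t\ge\sqrt{\beta_t/(q\beta_{t-1})}$. With $\Gamma=\sum_{t=1}^NG_t$, it follows that
$$\prod_{t=1}^N\pi_t\pi'_t\ge\exp(\Gamma)\,q^{-N}\sqrt{\frac{\alpha_N\beta_N}{\alpha_0\beta_0}}. \tag{7}$$

Let $C_{k,t}=\langle e_{t-k},f_t\rangle$ for $1\le k<t\le N$. By Lemma 3.1, the probability we seek is the left side of (7) multiplied by
$$\Pi=\mathbb E_k\prod_{k<t\le N}(1+\eta C_{k,t}).$$
We have $|\eta C_{k,t}|\le2q\eta\le1/2$, and $\log(1+x)\ge x-x^2$ in that range. Jensen's inequality yields
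$$\log\Pi\ge8c\sum_{1\le k<t\le N}q^{-k/2}\big(C_{k,t}-\eta C_{k,t}^2\big). \tag{8}$$

### B.2 Bounding the Error Terms

Define
$$\kappa_{k,t}=\min\Big(1,\sqrt{\alpha_{t-k-1}/\beta_{t-1}}\Big),\qquad Q=\sum_{1\le k<t\le N}q^{-k/2}\kappa_{k,t}^2,\qquad\Delta=\sum_{t=0}^{N-1}d_t .$$
By (3), $|f_t|\le\mathbf 1_{F_{t-1}}/\sqrt{\beta_{t-1}}$. Every event $H\subseteq E_{t-k-1}$ therefore satisfies
$$\mathbb E\big[\mathbf 1_H|f_t|\big]\le\frac{\min(\mu_z(H),\beta_{t-1})}{\sqrt{\beta_{t-1}}}\le\sqrt{\mu_z(H)}\ \kappa_{k,t}. \tag{9}$$
Combining this with the bound (3) on $e_{t-k}$ gives $|C_{k,t}|\le2q\kappa_{k,t}$. Hence
$$\eta\sum_{k<t}q^{-k/2}C_{k,t}^2\le Q/250. \tag{10}$$

We next show that
$$Q\le14\Delta+1600\,\Gamma. \tag{11}$$
Let $I=\{t-k,\dots,t-1\}$. Then
$$\kappa_{k,t}^2=\min\Big(1,\ d_{t-1}^2q^k\Big/\prod_{s\in I}x_s\Big).$$
If $\prod_{s\in I}x_s\ge1/2$, this is at most $2\min(1,d_{t-1}^2q^k)$. Otherwise $\sum_{s\in I}\max(1-x_s,0)\ge1/2$, and Cauchy–Schwarz together with (6) gives $32k\sum_{s\in I}G_s\ge1$. In both cases,
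$$\kappa_{k,t}^2\le2\min(1,d_{t-1}^2q^k)+32k\sum_{s\in I}G_s .$$

For any $d>0$, two geometric series give
$$\sum_{k\ge1}q^{-k/2}\min(1,d^2q^k)=d\sum_{k\ge1}\min\Big(dq^{k/2},\frac1{dq^{k/2}}\Big)\le\frac{2d}{1-q^{-1/2}}\le7d .$$
For a fixed $k$, each $s$ belongs to at most $k$ of the sets $I$. Since $32\sum_{k\ge1}k^22^{-k/2}<1600$, inequality (11) follows.

### B.3 Telescoping the Correlations

Let $\iota_s=\mathbf 1_{E_s}/\sqrt{\alpha_s}$, a unit vector. The definitions of $e_s$ and $G_s$ give the identity
$$e_s=\sqrt q\,\exp(-G_s)\,\iota_s-\iota_{s-1}+\frac{\mathbf 1_{E_{s-1}\setminus E_s^-}}{\sqrt{\alpha_{s-1}}}.$$
Take $s=t-k$. By (9) and (6), the inner product of the last term with $f_t$ has modulus at most
$$\sqrt{2G_s}\,\kappa_{k,t}\le112G_s+\kappa_{k,t}^2/224 .$$
Since $|\langle\iota_s,f_t\rangle|\le1$ and $1-\exp(-G_s)\le G_s$, we obtain
$$C_{k,t}\ge\sqrt q\,\langle\iota_{t-k},f_t\rangle-\langle\iota_{t-k-1},f_t\rangle-(\sqrt q+112)G_{t-k}-\kappa_{k,t}^2/224 .$$

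Multiply by $q^{-k/2}$ and sum over $k=1,\dots,t-1$. The first two terms telescope to
$$\langle\iota_{t-1},f_t\rangle-q^{-(t-1)/2}\langle\iota_0,f_t\rangle .$$
The function $\sqrt{\beta_{t-1}}f_t$ equals $1-\pi'_t\ge1/4$ on $F_t$, and is at least $-1$ everywhere. The event $F_t$ occupies a fraction $\lambda_t$ of $E_{t-1}$. Therefore
$$\langle\iota_{t-1},f_t\rangle\ge d_{t-1}\Big(\frac{\lambda_t}4-(1-\lambda_t)\Big)\ge\frac{d_{t-1}}4-\frac52G_t .$$

Now sum over $t$, using $\sum_{k\ge1}q^{-k/2}<2.42$ and $\sum_{k\ge0}q^{-k/2}<3.42$. This gives
$$\sum_{k<t}q^{-k/2}C_{k,t}\ge\frac\Delta4-4-280\,\Gamma-\frac Q{224}.$$
Together with (10) and (11), this bounds the sum in (8) from below by $\Delta/8-4-295\,\Gamma$.

Finally, $8c\cdot295\le1$ and $d_N\le1$, so
$$\Gamma+\log\Pi\ge c\Delta-32c\ge c\sum_{t=0}^Nd_t-33c .$$
Since $\exp(-33c)\ge1/2$, combining this with (7) proves the lemma. ∎
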